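# Bounded Choice and Decidability in Logics of Game Forms with Mixed Strategies

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The article studies atemporal group STIT when agents play independent mixed strategies and formulae impose linear inequalities on probabilities, the actions of a coalition being held fixed. We classify the fragments given by a fixed finite family of coalitions containing the empty one. Call the intersection of two incomparable coalitions an *overlap*. Over measurable game forms with chance, satisfiability is NP-complete if there are no overlaps, complete for the succinct existential theory of the reals if there are overlaps and they are nested, and $\Sigma^1_1$-hard otherwise. The finite model property holds exactly when the overlaps are nested and, after closing under intersections, no coalition is the union of two incomparable ones. If there is such a union, Hilbert's tenth problem over the rationals reduces to finite satisfiability.

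## 1. INTRODUCTION

When the players of a game randomize, a coalition judges its action by the probabilities of the outcomes. This is a ceteris paribus evaluation: the action of the coalition is kept equal and everything else is averaged out. The logic STIT covers the extreme case, in which an outcome is certain.

Grossi, Lorini and Schwarzentruber [GLS13, GLS15] embedded atemporal group STIT into a decidable ceteris paribus logic, PECP, by assuming that the agents' choices are bounded. They removed the assumption for individual agents and for nested coalitions. In general it cannot be removed, because group STIT is undecidable [HS08]. One motivation for their work was the ceteris paribus reading of Nash equilibrium. Equilibria generally require mixed strategies, which neither logic can describe. For which coalitions, then, can one reason effectively about mixed strategies without bounding the size of the game? And when is it harmless to assume that the game is finite?

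We answer both questions for linear inequalities between probabilities and for every family of coalitions containing the empty one. The logic is decidable exactly when the *overlaps* of its coalitions are nested. This covers any number of individual agents, for whom mixed equilibria are expressible, and any hierarchy of groups. In all other cases the logic has no recursive axiomatization, already for the three coalitions $\{1,2\},\{2,3\},\{3,4\}$.

The boundary for finiteness is different. Individual agents together with their grand coalition have the finite model property for every number of agents except two. With two agents the logic of all games is decidable, while the logic of finite games encodes Hilbert's tenth problem over $\mathbb Q$.

*Structure of the paper.* Section 2 defines the logic, states the classification and compares it with earlier work. Section 3 treats nested overlaps by means of finite ceteris paribus models, and determines when these come from finite games. Section 4 shows that two incomparable overlaps can force an infinite staircase on which computations are simulated. Section 5 concludes. The longer proofs are in the appendix.

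## 2. A LOGIC OF MIXED STRATEGIES

### 2.1 Families of coalitions

Let $AGT=\{1,\dots,n\}$. A *family* is a set $\mathcal C\subseteq 2^{AGT}$ with $\emptyset\in\mathcal C$. Its closure under binary intersections is $\mathcal C^\cap$. We write $K\parallel K'$ if neither set contains the other.

DEFINITION 1. *(Overlaps and splits) An overlap of $\mathcal C$ is a set $K\cap K'$ with $K,K'\in\mathcal C$ and $K\parallel K'$. The overlaps are nested if they are linearly ordered by inclusion. A split is a member of $\mathcal C^\cap$ that is the union of two incomparable members of $\mathcal C^\cap$.*

An overlap may be empty. A family has no overlaps exactly when it is a chain.

FACT 1. *If the overlaps of $\mathcal C$ are nested, then $\mathcal C^\cap$ consists of $\mathcal C$ and its overlaps, and has no new overlaps.*

PROOF. It suffices to show that $J\cap S$ is an overlap whenever $J\in\mathcal C$ is incomparable with an overlap $S=K\cap K'$. If $J$ were comparable with both $K$ and $K'$, it would be comparable with $S$. So let $J\parallel K$. Then $J\cap S=(J\cap K)\cap S$ is the smaller of two overlaps. □

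### 2.2 Syntax and semantics of MSTIT

The language of *mixed STIT* (MSTIT) over $\mathcal C$ is

$$\mathcal L(\mathcal C):\quad \varphi::=p\mid\neg\varphi\mid(\varphi\wedge\varphi)\mid E_J\,g\ge 0,\qquad g::=c_0+c_1\varphi_1+\dots+c_k\varphi_k,$$

where $p$ is an atom, $J\in\mathcal C$, and the $c_i$ are integers written in binary. Rational linear equations and inequalities between terms with the *same* subscript are abbreviations. We put

$$[J]\varphi := (E_J\varphi=1),\qquad \Box\varphi:=[\emptyset]\varphi,\qquad ctrl_J(p):=\Box(p\leftrightarrow[J]p).$$

As in [GLS13], a joint action may have several outcomes. We represent this by a chance player $0$, who belongs to no coalition. Let $All=AGT\cup\{0\}$.

DEFINITION 2. *(Models and satisfaction) A model consists of probability spaces $(A_j,\mu_j)$, $j\in All$, with product $(W,\mu)$, and a measurable set $V(p)\subseteq W$ for each atom. It is finite if every $A_j$ is finite. Formulae are identified with their indicator functions, and*

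$$E_Jg\,(w)=\int g(w_J,y)\,d\mu_{All\setminus J}(y).$$

*A formula is (finitely) satisfiable if it holds on a set of positive measure in some (finite) model. $\mathcal L(\mathcal C)$ has the finite model property if all its satisfiable formulae are finitely satisfiable.*

In a finite model with positive weights, $[J]$ is the usual STIT operator. We use the following routine consequences of Fubini's theorem.

FACT 2.

(i) *$E_JE_K=E_{J\cap K}$ as operators on bounded measurable functions.*

(ii) *Replacing a subformula by one that agrees with it almost everywhere (a.e.) preserves truth a.e.*

(iii) *$ctrl_J(p)$ holds iff $p$ agrees a.e. with a function of $w_J$. We then say that $J$ controls $p$.*

(iv) *For measurable $f:W\to[0,1]$, an extra coordinate for chance can make a fresh atom true with probability $f(w)$ given $w$. A finite model can be kept finite.*

(v) *If $\Box\chi$ holds and all subscripts in $\chi$ contain $I$, then $\Box\chi$ still holds after freezing $I$ at a suitable joint action. In the frozen model, $E_I$ is the unconditional expectation.*

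EXAMPLE 1. Consider a finite game with $n\ge2$, positive weights and payoff terms $0\le g_i\le c$. Let agent $i$ control an atom $s_i$ of positive probability, and let $\sigma_i=\mu_i(\cdot\mid s_i)$. The term $t_i=E_{\{i\}}(g_i\cdot\bigwedge_{j\ne i}s_j)$ is proportional to the payoff of $i$'s action against $\sigma_{-i}$. If another agent controls $q_i$, then $E_{\{i\}}q_i$ is constant. Hence

$$\bigwedge_i\Box\big(t_i\le cE_{\{i\}}q_i\ \wedge\ (s_i\to t_i=cE_{\{i\}}q_i)\big)$$

makes $\sigma$ a Nash equilibrium. Every equilibrium can be marked in this way, after duplicating actions to carry the $q_i$.

LEMMA 1. *There is a computable translation of $\mathcal L(\mathcal C^\cap)$ into $\mathcal L(\mathcal C)$ that preserves and reflects both satisfiability and finite satisfiability.*

PROOF. Each $S\in\mathcal C^\cap\setminus\mathcal C$ is $J\cap K$ for strictly larger $J,K\in\mathcal C^\cap$. We eliminate such sets, smallest first. Take an innermost subformula $\psi=(E_Sg\ge0)$, a positive integer $c\ge|g|$ and a fresh atom $h$. Put $g'=c(2h-1)$, replace $\psi$ by $\psi'=(E_Kg'\ge0)$, and conjoin

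$$\Box(E_Jg'=E_Jg)\wedge\Box(\psi'\leftrightarrow[J]\psi').$$

$\boxed{\Rightarrow}$ Let chance make $h$ true with probability $(1+E_Jg/c)/2$. Then $E_Jg'=E_Jg$ and $E_Kg'=E_Sg$, so both conjuncts hold and $\psi'=\psi$.

$\boxed{\Leftarrow}$ By the second conjunct, $\psi'=E_JE_K\psi'=E_S\psi'$ a.e. So on almost every fibre of $w_S$, the function $E_Kg'$ is either a.e. nonnegative or a.e. negative. By the first conjunct its mean on the fibre is $E_Sg$. Hence $\psi'=\psi$ a.e. □

### 2.3 The classification

The class $\mathsf{succ}\exists\mathbb R$ consists of the problems polynomially reducible to the existential theory of the reals with sentences encoded by circuits. It lies between NEXPTIME and EXPSPACE [vdZBL23]. It equals nondeterministic exponential time on real RAMs, which may guess real numbers [BDLvdZ24, Lemma 2].

THEOREM 1. *(Satisfiability) For a fixed family $\mathcal C$, satisfiability of $\mathcal L(\mathcal C)$ is:*

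1. *NP-complete if $\mathcal C$ is a chain;*
2. *$\mathsf{succ}\exists\mathbb R$-complete if $\mathcal C$ is not a chain and its overlaps are nested;*
3. *$\Sigma^1_1$-hard if its overlaps are not nested.*

THEOREM 2. *(Finite games) $\mathcal L(\mathcal C)$ has the finite model property iff $\mathcal C$ has nested overlaps and no split. If the overlaps are not nested, finite satisfiability is $\Sigma^0_1$-complete. If there is a split, the solvability of integer polynomial equations in $\mathbb Q$ reduces to finite satisfiability.*

Theorem 1 follows from Corollary 2 and Theorems 4 and 7. Theorem 2 follows from Theorems 5, 6 and 7.

Recent preprints give a negative solution to Hilbert's tenth problem over $\mathbb Q$ [Ope26, BB26]. Only the following consequence depends on it.

COROLLARY 1. *If Hilbert's tenth problem over $\mathbb Q$ is undecidable, then finite satisfiability of $\mathcal L(\mathcal C)$ is decidable iff $\mathcal C$ has nested overlaps and no split.*

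EXAMPLE 2. In the table, $12$ stands for $\{1,2\}$ and $\emptyset$ is omitted.

| Coalitions | Satisfiability | Finite model property |
|---|---|---|
| $1,\ 12,\ 123$ | NP-complete | yes |
| $1,\dots,n$ with $n\ge2$ | $\mathsf{succ}\exists\mathbb R$-complete | yes |
| $1,\ 2,\ 12$ | $\mathsf{succ}\exists\mathbb R$-complete | no |
| $1,\ 2,\ 3,\ 123$ | $\mathsf{succ}\exists\mathbb R$-complete | yes |
| $12,\ 23$ | $\mathsf{succ}\exists\mathbb R$-complete | yes |
| $12,\ 23,\ 34$ | $\Sigma^1_1$-hard | no |
| $12,\ 23,\ 45,\ 56$ | $\Sigma^1_1$-hard | no |

### 2.4 MSTIT and earlier work

Restricting the coalitions of STIT goes back to Schwarzentruber [Sch12]. He proved NP-completeness for fixed chains, and NEXPTIME-completeness for individuals with the grand coalition and for certain lattices. Broersen [Bro13] introduced a probabilistic STIT based on subjective probabilities, and Sack and van der Hoek [SvdH14] gave a modal logic of mixed strategies. We know of no earlier classification of coalition families for such logics.

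Our syntax follows [FHM90, FH94]. The product semantics is that of probability quantifiers [Kei85]. High undecidability is familiar for first-order probability logics [AbH94]. MSTIT is much more restricted, as it never refers to two actions of one agent at once.

The upper bounds use Carathéodory's theorem, as does the cardinality bound for hidden variables in [RGW18]. They also use lattice conditional independence [AP93] and jointly controlled lotteries [AM95]. Lemma 2 is akin to Bubelis's construction of three-player games with prescribed algebraic equilibrium payoffs [Bub79].

Section 4 starts from the classical inequality for the marginals of a plane set [Lor49]. Forcing a structure by finitely many densities is the idea of [LS11], and extremal structures yield undecidability in [HN11]. Our construction needs only the degrees of rows and columns and their second moments.

## 3. COALITIONS WITH NESTED OVERLAPS

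### 3.1 Ceteris paribus models

Let $L=\mathcal C^\cap\cup\{All\}$. The following structures have probabilities but no actions.

DEFINITION 3. *(CP-models) A CP-model is a finite probability space $\Omega$ with positive weights, a valuation, and random variables $(Z_J)_{J\in L}$ such that:*

(i) *$Z_\emptyset$ is constant, $Z_{All}$ is injective, and $Z_J$ determines $Z_K$ whenever $K\subseteq J$;*

(ii) *given $Z_{<J}=(Z_K)_{K\subsetneq J}$, the variable $Z_J$ is independent of $(Z_K)_{K\parallel J}$.*

*Here $E_J$ is interpreted as conditional expectation given $Z_J$.*

Coding the $Z_J$ in binary gives a weighted PECP-model, in which $E_J$ averages over the states that agree on a set of atoms. Whereas [GLS13] assigns a block of atoms to each agent, here each coalition has one.

THEOREM 3. *Let $\mathcal C$ have $s$ overlaps, which are nested. Then $\varphi\in\mathcal L(\mathcal C)$ is satisfiable iff it holds at a point of a CP-model with at most $2^{(s+1)(|\varphi|+1)}$ points.*

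PROOF. $\boxed{\Rightarrow}$ See Appendix A.

$\boxed{\Leftarrow}$ For each nonempty $J\in L$, let every $j\in J$ draw a fresh uniform number from $[0,1)$. Let $U_J$ be the sum of these numbers modulo 1. Then:

$(*)$ The $U_J$ are independent, and $U_J$ is a function of $w_J$. For each $K\in L$, the tuple $(U_J)_{J\not\subseteq K}$ is independent of $w_K$.

Put $\hat Z_\emptyset=Z_\emptyset$ and define $\hat Z_J$ along a linear extension of $L$. Cut $[0,1)$ into half-open intervals whose lengths are the probabilities of the values of $Z_J$ given $Z_{<J}=\hat Z_{<J}$, and let $U_J$ select one. By (ii) and the chain rule, $\hat Z$ has the law of $Z$. Each sequence of selections has positive probability, so every world $w$ determines a point $\omega(w)\in\Omega$. Give $w$ the valuation of $\omega(w)$.

By (i), $\omega(w)$ is a function of $\hat Z_K$ and $(U_J)_{J\not\subseteq K}$. By $(*)$, its law given $w_K$ depends only on $\hat Z_K$, and therefore equals its law given $\hat Z_K$. By induction, $w$ and $\omega(w)$ satisfy the same formulae. □

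COROLLARY 2. *For formulae whose coalitions have nested overlaps, satisfiability is in $\mathsf{succ}\exists\mathbb R$, even when the agents are part of the input. For a fixed chain it is NP-complete.*

PROOF. Let $\mathcal C$ consist of $\emptyset$ and the coalitions in $\varphi$, so that $s\le|\varphi|^2$. By Fact 1, $L$ has polynomial size. A real RAM guesses the CP-model and its weights. It then checks (i), (ii) and $\varphi$ in exponential time.

For a fixed chain, Appendix A gives a CP-model of polynomial size, and (ii) is vacuous. Guess the $Z_J$ and the truth values of all subformulae at all points. The remaining conditions are strict and non-strict linear inequalities in the weights, which are decidable in polynomial time. NP-hardness comes from propositional logic. □

The first bound is tight. The proof is in Appendix B.

THEOREM 4. *If $\mathcal C$ is not a chain, satisfiability of $\mathcal L(\mathcal C)$ is $\mathsf{succ}\exists\mathbb R$-hard.*

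### 3.2 When finite games suffice

The model built in Theorem 3 is infinite only because of its lotteries. With finitely many actions, one agent can toss a coin of any bias. Three agents can jointly toss a coin of any algebraic bias.

LEMMA 2. *For every algebraic $r\in[0,1]$ there is an event in a product of three finite probability spaces that has probability $r$ given any value of any one coordinate.*

PROOF. Assume $0<r<1$, and let $m(y)=\sum_{k=0}^d m_ky^k$ be the minimal polynomial of $r$. In the unknowns $x=(x_1,\dots,x_d)$ and $y$, put

$$f_0=m_0+\sum_{k\ge1}m_kx_k,\qquad f_1=x_1-y,\qquad f_k=x_k-x_{k-1}y\quad(2\le k\le d).$$

These vanish at $x^*_k=r^k$, $y^*=r$. Their Jacobian there is invertible, since $m'(r)\ne0$. So for some $\lambda^*$ the polynomial

$$F(x,y,\lambda)=y+\sum_{k=0}^d\lambda_kf_k(x,y)$$

has a critical point at $(x^*,y^*,\lambda^*)$, with value $r$. It has rational coefficients and is affine in each of its three blocks of variables.

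Enclose $x^*$, $y^*$ and $\lambda^*$ in simplices with rational vertices, so small that $0\le F\le1$ on their product. Each of three agents takes one simplex and draws a vertex, with the enclosed point as mean. Given a vertex $x$ of the first agent, the mean of $F$ is $F(x,y^*,\lambda^*)$. This equals $r$, because the function is affine in $x$ with zero gradient. The same holds for the other agents.

Let $N$ be a common denominator of the values of $F$ at triples of vertices. Each agent also draws a uniform residue modulo $N$. The required event is that the sum of the residues, reduced modulo $N$, is less than $NF$. □

THEOREM 5. *If $\mathcal C$ has nested overlaps and no split, then $\mathcal L(\mathcal C)$ has the finite model property.*

PROOF. Take a CP-model of $\varphi$. The conditions on its weights are first-order over the ordered field of reals, so by Tarski's transfer principle the weights may be taken algebraic. In Theorem 3 it only matters in which of finitely many intervals $U_J$ falls. So it suffices to obtain $(*)$, with finitely many actions, for finite lotteries $U_J$ with algebraic probabilities. We use fresh independent coordinates for each nonempty $J\in L$.

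Let $K_1,\dots,K_m$ be the maximal members of $L$ properly contained in $J$. If $K\in L$ and $J\not\subseteq K$, then $K\cap J$ lies within some $K_i$.

If some $j\in J$ belongs to no $K_i$, then $j$ draws $U_J$ alone. This covers $J=All$, with $j=0$.

Otherwise the $K_i$ cover $J$, and $m\ge3$ since $J$ is not a split. For fixed $i$, the sets $K_i\cap K_l$ with $l\ne i$ form a chain of proper subsets of $K_i$, by Fact 1. So $K_i$ has an agent $j_i$ who is in no other $K_l$. Let $j_1,j_2,j_3$ generate $U_J$ by finitely many independent coins from Lemma 2. Any $K\in L$ with $J\not\subseteq K$ contains at most one of these agents. Hence $(*)$ holds. □

For individual agents only the first case occurs, and $|\Omega|$ actions per agent suffice. Thus choices can still be bounded exponentially, as in [GLS13, Theorem 3].

### 3.3 Splits

With finitely many actions, two agents can jointly toss only rational coins.

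THEOREM 6. *If $\mathcal C$ has a split, then $\mathcal L(\mathcal C)$ lacks the finite model property, and Hilbert's tenth problem over $\mathbb Q$ reduces to its finite satisfiability.*

PROOF. By Lemma 1 we may work in $\mathcal L(\mathcal C^\cap)$. Let $J=K\cup K'$ be a split and $I=K\cap K'$. Define

$$RAT_i:=ctrl_J(p_i)\wedge ctrl_K(e_i)\wedge ctrl_{K'}(e'_i)\wedge\Box(E_Kp_i=E_Ke_i'\ \wedge\ E_{K'}p_i=E_{K'}e_i).$$

In a model, freeze $I$. Call the joint actions of $K\setminus I$ rows and those of $K'\setminus I$ columns. Then $p_i$ is a 0/1 matrix $M$ with constant row means and constant column means. Both equal $r_i=E_Ip_i=E_Ie_i=E_Ie_i'$.

Suppose the model is finite. Discard null actions, and let $\rho$ and $\eta$ be the row and column weights. The linear system $M\eta=r\mathbf 1$, $\sum\eta=1$ in the unknowns $\eta,r$ is solvable and has rational coefficients. So it has a rational solution $\eta',r'$. Then $r'=\rho^TM\eta'=r_i$, and $r_i$ is rational.

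Conversely, let $r_i\in[0,1]$. An agent of $K\setminus I$ and an agent of $K'\setminus I$ draw uniform $x,y\in[0,1)$. Interpret $e_i$, $e_i'$ and $p_i$ as $x<r_i$, $y<r_i$ and $(x+y\bmod1)<r_i$. This satisfies $RAT_i$. If the $r_i$ are rational with common denominator $N$, multiples of $1/N$ suffice for $x$ and $y$.

Now $E_I(e_i\wedge e_j')=r_ir_j$. Using an index for each intermediate product, we can express under $\Box$ any finite system of integer polynomial equations and inequalities in the $r_i$. The resulting formula is satisfiable iff the system has a solution in $[0,1]$. It is finitely satisfiable iff there is a solution in $[0,1]\cap\mathbb Q$. The equation $2r^2=1$ refutes the finite model property. For the reduction, write each rational unknown as $(r-r')/r''$ with $r''>0$, and clear denominators. □

## 4. TWO INCOMPARABLE OVERLAPS

At an overlap $S=K\cap K'$, probabilities can be multiplied. If $K$ controls $e$ and $K'$ controls $e'$, then

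$$E_S(e\wedge e')=E_Se\cdot E_Se'.\tag{1}$$

Theorem 3 shows that this is harmless along a chain of overlaps. At two incomparable overlaps, one squaring at each is enough to force an infinite structure. Fix

$$\theta=1/20,\qquad\kappa=1+\theta+\theta^2.$$

LEMMA 3. *(Staircase) Let $X,Y$ be probability spaces and $A,B:X\times Y\to[0,1]$ measurable. Put $u(x)=\int A\,dy$ and $v(y)=\int(1-B)\,dx$. Suppose that*

$$\int B\,dy=\theta u\ \text{ a.e.},\qquad\int(1-A)\,dx=\theta v\ \text{ a.e.},\qquad Eu^2=Ev^2=1/\kappa.$$

*Then $u$ and $v$ each take the value $\theta^i$ with probability $(1-\theta)\theta^i$, for all $i\ge0$. Moreover $A=1_{v\le u}$ and $B=1_{v<u}$ a.e.*

The proof is in Appendix C. Intuitively, any excess over the stated distribution at one scale requires a much larger deficit elsewhere, and the second moments rule this out.

The lemma sorts rows and columns into levels. A row of level $i$ sees the columns of level at least $i$ through $A$, and those of level at least $i+1$ through $B$. It can therefore compare two consecutive configurations of a machine. Appendix D derives the following.

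THEOREM 7. *If $\mathcal C$ has two incomparable overlaps, then $\mathcal L(\mathcal C)$ lacks the finite model property, its satisfiability is $\Sigma^1_1$-hard, and its finite satisfiability is $\Sigma^0_1$-complete.*

In particular, neither the validities of all games nor those of finite games are recursively enumerable.

## 5. CONCLUSIONS

Linear reasoning about independent mixed strategies reduces to finite ceteris paribus models when the overlaps are nested, and is highly undecidable otherwise. In the nested case, the only obstacle to finite games is a coalition that splits in two.

Three questions remain. We have not shown that finite satisfiability for the coalitions $1,2,12$ reduces back to rational solvability by a direct encoding. The decidable fragments still lack explicit axiomatizations. Finally, MSTIT describes given strategies, and quantifying over them, as mixed $\alpha$-effectivity does, is outside our results.

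# APPENDIX

## A. PROOF OF THEOREM 3, LEFT TO RIGHT

We use Carathéodory's theorem in the following form: the mean of a bounded random vector in $\mathbb R^d$ is a convex combination of at most $d+1$ of its values.

PROOF. Let $\mathcal M$ be a model of $\varphi$. List $\emptyset$ and the overlaps as $\emptyset=S_0\subsetneq\dots\subsetneq S_r$, where $r\le s$. For $J\in L$, let $i(J)$ be the largest $i$ with $S_i\subseteq J$.

Let $\tau(w)$ be the set of subformulae of $\varphi$ true at $w$. For $J\ne All$, let $\tau_J$ consist of the formulae $E_Kg\ge0$ in $\tau$ with $K\subseteq J$. Put $\tau_{All}=\tau$. Thus $\tau_J$ is a function of $w_J$. For a joint action $x$ of $S_i$, let $\nu_x$ be the law of $\tau$ on the fibre $w_{S_i}=x$.

*Construction.* For $i<r$, the vector $\nu_x$ is the mean of $\nu_{x'}$ over the extensions $x'$ of $x$ to $S_{i+1}$. So it is a convex combination of at most $2^{|\varphi|}+1$ of them. Starting from the empty joint action, these combinations define a finite weighted tree. Let $X_0,\dots,X_r$ be a random branch, and then draw $\tau$ from $\nu_{X_r}$. By construction,

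$$\text{the law of }\tau\text{ given }X_i=x\text{ is }\nu_x.\tag{2}$$

Let $\Omega$ consist of the values of $(X_r,\tau)$ that have positive probability. It meets the size bound. Read the valuation from $\tau$, and put $Z_J=(X_{i(J)},\tau_J)$. Condition (i) of Definition 3 is immediate.

*Condition (ii).* Let $J\neq\emptyset$, and let $S_i$ be the largest listed set properly contained in $J$. Below, $K$ ranges over the members of $L$ incomparable with $J$. By Fact 1, $K\cap J\subseteq S_i$. We claim that $Z_J$ is independent of $(Z_K)_K$ given $X_i$.

Suppose first that $J=S_{i+1}$. Then $i(K)\le i$ for all $K$, and $X_{i+1}$ determines $Z_J$. In $\mathcal M$, the tuple $(\tau_K)_K$ does not depend on the coordinates in $J\setminus S_i$. By (2), its law given $X_{i+1}$ depends only on $X_i$. This proves the claim.

Otherwise $i(J)=i$. Let $k$ be the maximum of $i$ and all $i(K)$. The set $J\setminus S_i$ is disjoint from every $K$ and from $S_k$. Hence on each fibre $w_{S_k}=x$ of $\mathcal M$, the variable $\tau_J$ is independent of $(\tau_K)_K$, and its law depends only on $x_{S_i}$. By (2), the law of $\tau_J$ in $\Omega$ given $X_k$ and $(\tau_K)_K$ depends only on $X_i$. Again the claim follows.

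The variable $Z_{<J}$ determines $X_i$ and is determined by $Z_J$. So the claim implies (ii).

*Truth.* We show by induction that a subformula holds at a point of $\Omega$ iff it belongs to $\tau$. Only $\psi=(E_Jg\ge0)$ needs an argument. By (2) and the induction hypothesis, the mean of $g$ given $Z_J=(x,\gamma)$ is its mean in $\mathcal M$ over the part of the fibre $w_{S_{i(J)}}=x$ where $\tau_J=\gamma$. That part is defined by a condition on $w_J$, so the mean is an average of values of $E_Jg$. These are all nonnegative if $\psi\in\gamma$, and all negative otherwise. This completes the induction. By (2) for $i=0$, some point satisfies $\varphi$. □

*Chains.* If $\mathcal C$ is a chain, list all of $L$ as $S_0\subsetneq\dots\subsetneq S_r=All$. Let $\nu_x$ record only the probability of each subformula on the fibre. The tree now has branching at most $|\varphi|+1$, and its leaves are worlds. Put $Z_{S_i}=X_i$. Every node preserves the probabilities of all subformulae, so by induction the leaves keep their truth values. This gives a CP-model of $\varphi$ with at most $(|\varphi|+1)^{|\mathcal C|}$ points.

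## B. PROOF OF THEOREM 4

The following problem is $\mathsf{succ}\exists\mathbb R$-complete [vdZBL23, Lemma 6.4]. Given circuits $C_0,\dots,C_6$, decide whether there are reals $x_j\in[-1/8,1/8]$ such that, for all inputs $j$,

$$x_{C_0(j)}=1/8,\qquad x_{C_1(j)}+x_{C_2(j)}=x_{C_3(j)},\qquad x_{C_4(j)}x_{C_5(j)}=x_{C_6(j)}.$$

By padding, assume that all circuits map $m$ bits to $m$ bits. Let $N=2^m$.

PROOF. Take $K\parallel K'$ in $\mathcal C$. We build a conjunction of control statements and conditions under $\Box$. To analyse its models, we freeze $K\cap K'$ and speak of rows and columns as in Theorem 6.

*Labels.* Let $K$ control $p,p'$ and $m$ atoms spelling a label $\ell$. Let $K'$ control $q,q'$ and $m$ atoms spelling $\ell'$. Auxiliary atoms for gates, defined by Boolean equivalences, make $\ell'=C_k(\ell)$ expressible in polynomial size. Write $\Delta$ for $\ell'=\ell$, and require

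$$E_K\Delta=1/N,\qquad E_K(\ell'=\ell+1\bmod N)=1/N,\qquad E_{K'}\Delta=1/N.$$

If row label $j$ has positive probability, then column labels $j$ and $j+1$ have probability $1/N$, and hence so do row labels $j$ and $j+1$. Thus both labels are uniform. Put

$$y_j=\Pr(q\mid\ell'=j),\quad y_j'=\Pr(q'\mid\ell'=j),\quad\pi_j=\Pr(p\mid\ell=j),\quad\pi'_j=\Pr(p'\mid\ell=j).$$

Let $\chi_k=q\wedge(\ell'=C_k(\ell))$. At a row with label $j$, the terms

$$t_k=NE_K\chi_k,\qquad t=NE_K(q\wedge\Delta),\qquad t'=NE_K(q'\wedge\Delta)$$

have the values $y_{C_k(j)}$, $y_j$ and $y_j'$.

*Products.* For each of the three pairs

$$(\chi,o)=(\chi_4,\,p),\qquad(p\wedge\chi_5,\,p'),\qquad(q'\wedge\Delta,\,p'),$$

take a fresh atom $h$ and require

$$E_K(h\wedge\Delta)=E_K\chi,\qquad E_{K'}(h\wedge\Delta)=E_{K'}(o\wedge\Delta).\tag{3}$$

Integrate the first equation over the rows with label $j$, and the second over the columns with label $j$. The left sides agree, so

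$$N^2\Pr(\chi\wedge\ell=j)=\Pr(o\mid\ell=j).\tag{4}$$

Conversely, if (4) holds for all $j$, then (3) is satisfied by letting chance make $h$ true with probability $NE_K\chi\in[0,1]$. For the three pairs, (4) reads

$$y_{C_4(j)}=\pi_j,\qquad\pi_jy_{C_5(j)}=\pi_j',\qquad y_j'=\pi_j'.$$

Hence $t'=t_4t_5$.

*Equations.* Finally require

$$\tfrac38\le t\le\tfrac58,\qquad t_0=\tfrac58,\qquad t_1+t_2-\tfrac12=t_3,\qquad t'-\tfrac12(t_4+t_5)+\tfrac14=t_6-\tfrac12.$$

In any model, $x_j=y_j-1/2$ solves the instance. Conversely, a solution determines numbers $y_j,y_j',\pi_j,\pi_j'\in[0,1]$ satisfying the equations above. Let an agent of $K\setminus K'$ draw $\ell,p,p'$, and an agent of $K'\setminus K$ draw $\ell',q,q'$, with these probabilities. Interpreting the atoms $h$ as above gives a model. □

## C. PROOF OF LEMMA 3

PROOF. The hypotheses are symmetric under exchanging $X$ with $Y$ and $(A,B)$ with $(1-B,1-A)$. This exchanges $u$ and $v$.

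Let $u_*$ have the law stated in the lemma. Then $Eu_*=1/(1+\theta)$ and $Eu_*^2=1/\kappa$. Integrating $A$ and $B$ gives $Eu+\theta Ev=\theta Eu+Ev=1$. So $u$, $v$ and $u_*$ have the same first two moments. On $[0,1]$ define the convex functions

$$F(t)=E(t-u)_+,\qquad G(t)=E(t-v)_+,\qquad H(t)=E(t-u_*)_+.$$

Since $F(1)=1-Eu$ and $\int_0^1F=E(1-u)^2/2$, the three functions agree at 1 and have the same integral.

For $i\ge1$ let $D_i=[\theta^i,\theta^{i-1}]$. On $D_i$, the function $H$ coincides with

$$H_i(t)=t\theta^i-\theta^{2i}/(1+\theta),$$

and $H\ge H_i$ everywhere by convexity. Define the excesses and deficits

$$\alpha_i=\max\{0,(F-H)(\theta^i),(G-H)(\theta^i)\},\qquad\delta_i=\max_{D_i}\max\{0,H-F,H-G\}.$$

Note that $\alpha_0=0$. Put $\alpha=\sum_{i\ge1}\theta^i\alpha_i$ and $\delta=\sum_{i\ge1}\theta^i\delta_i$. Both sums are finite.

*Step 1: the marginal inequality.* For measurable $\xi:X\to[0,1]$ and $\eta:Y\to[0,1]$,

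$$E\xi\,E\eta=\iint\xi\eta A+\iint\xi\eta(1-A)\le E(\xi u)+\theta E(\eta v).\tag{5}$$

Fix $i\ge1$, and let $c\in[0,1]$ be a $\theta^i$-quantile of $v$. Choose $\eta$ with mean $\theta^i$, equal to 1 where $v<c$ and to 0 where $v>c$. Then $E(\eta v)=c\theta^i-G(c)$. With $\xi=1_{u<\theta^i}$, inequality (5) gives $F(\theta^i)\le\theta(c\theta^i-G(c))$. As $H(\theta^i)=\theta^{2i+1}/(1+\theta)$, we obtain

$$(F-H)(\theta^i)\le\theta\,(H_i(c)-G(c)).$$

*Step 2: excess requires a larger deficit.* If $c\ge\theta^i$, then $c\in D_j$ for some $j\le i$, and $H_i(c)-G(c)\le\delta_j$.

If $c<\theta^i$, put $\gamma=G-H_i$ and $\lambda=(\theta^i-c)/|D_i|\le1$. Convexity of $\gamma$ gives

$$\gamma(c)\ge(1+\lambda)\gamma(\theta^i)-\lambda\gamma(\theta^{i-1})\ge-2\delta_i-\alpha_{i-1}.$$

By these two cases and symmetry,

$$\alpha_i\le\theta\Big(\alpha_{i-1}+2\sum_{j=1}^i\delta_j\Big).$$

Multiplying by $\theta^i$ and summing gives $\alpha\le\theta^2\alpha+2\theta\delta/(1-\theta)$. For $\theta=1/20$ this implies $\alpha\le\delta/9$.

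*Step 3: both vanish.* On $D_i$, the functions $F-H$ and $G-H$ are convex and bounded above by $m_i=\alpha_i+\alpha_{i-1}$. If $\delta_i>0$, one of them takes the value $-\delta_i$. It lies below the chords from that point to the endpoints, so its mean on $D_i$ is at most $(m_i-\delta_i)/2$. In all cases, the mean of $F+G-2H$ on $D_i$ is at most $2m_i-\delta_i/2$.

The length of $D_i$ is proportional to $\theta^i$, and $\int_0^1(F+G-2H)=0$. Therefore

$$0\le2(1+\theta)\alpha-\delta/2\le(7/30-1/2)\,\delta.$$

So $\delta=\alpha=0$, and $F=G=H$. Taking right derivatives shows that $u$ and $v$ have the law of $u_*$.

*Step 4: the kernels.* For $\xi=1_{u\le\theta^i}$ and $\eta=1_{v\le\theta^i}$, both sides of (5) equal $\theta^{2i}$. Hence $\xi(1-\eta)A=0$ a.e. So for almost every row with $u=\theta^i$, the kernel $A$ is supported on $\{v\le\theta^i\}$. This set has measure $u$, which forces $A=1$ on it. Thus $A=1_{v\le u}$. By symmetry, $1-B=1_{u\le v}$. □

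## D. PROOF OF THEOREM 7

PROOF. Let $S=K\cap K'$ and $S'=M\cap M'$ be incomparable overlaps, and let $I=S\cap S'$. By Lemma 1 we may work in $\mathcal L(\mathcal C^\cap)$.

*The formula.* We force a staircase that may have a last level, marked by $o$ on rows and by $o'$ on columns. The formula $STAIR$ says that $S,S',K,K',M,M'$ control $o,o',e,e',f,f'$ respectively, and that the following hold under $\Box$:

1. $E_Io=E_Io'$, and $(o\vee o')\to((a\leftrightarrow o')\wedge(b\leftrightarrow\neg o))$;
2. $\neg o\to E_Sb=\theta E_Sa$, and $\neg o'\to E_{S'}\neg a=\theta E_{S'}\neg b$;
3. $E_Se=E_Se'=E_Sa$, and $E_{S'}f=E_{S'}f'=E_{S'}\neg b$;
4. $\kappa E_I(\neg o\wedge e\wedge e')+E_I(o\wedge e\wedge e')=1$, and the same with $o',f,f'$.

Here and in all conditions added below, the subscripts under $\Box$ contain $I$. So in a model we may freeze $I$. Rows $x$ are joint actions of $S\setminus I$, and columns $y$ are joint actions of $S'\setminus I$. They are independent. Let $A(x,y)$ and $B(x,y)$ be the probabilities of $a$ and $b$ given $x,y$.

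For $N\in\mathbb N\cup\{\infty\}$, an *$N$-staircase* assigns to rows and columns levels $\ell\in\mathbb N$ with $\ell\le N$, such that:

- on both sides, $\Pr(\ell\ge i)=\theta^i$ for all integers $0\le i\le N$;
- $o$ and $o'$ mark level $N$, and are null if $N=\infty$;
- a.e., $a$ holds iff $\ell(y)\ge\ell(x)$, and $b$ holds iff $\ell(y)>\ell(x)$.

*Every frozen model is a staircase.* Let $\varepsilon=E_Io$, $u=E_Sa$ and $v=E_{S'}\neg b$. By item 1, $u=\varepsilon$ on marked rows and $v=\varepsilon$ on marked columns. By (1) and items 3 and 4,

$$E(u^21_{\neg o})=E(v^21_{\neg o'})=(1-\varepsilon^3)/\kappa.$$

If $\varepsilon=0$, Lemma 3 gives an $\infty$-staircase.

If $\varepsilon>0$, replace the marked rows by new rows $k\in\mathbb N$ of weight $\varepsilon(1-\theta)\theta^k$. Replace the marked columns likewise by new columns $k'$. Between new rows and new columns put $A=1_{k'\ge k}$ and $B=1_{k'>k}$. As in item 1, put $A=B=1$ between old rows and new columns, and $A=B=0$ between new rows and old columns.

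The old marginals are unchanged. New row $k$ has $u=\varepsilon\theta^k$ and $\int B\,dy=\theta u$, and symmetrically for columns. The new rows and columns contribute $\varepsilon^3/\kappa$ to each second moment. So Lemma 3 applies. Since $u=\varepsilon$ has positive probability, $\varepsilon=\theta^N$ for some integer $N$. The new rows have total weight $\theta^N$, so they exhaust $\{u\le\theta^N\}$, and likewise for columns. Restoring the marked rows and columns as level $N$ gives an $N$-staircase.

*Every $N$ occurs.* Let an agent of $S\setminus S'$ and an agent of $S'\setminus S$ draw the two levels. Let an agent of $K\setminus K'$ draw a further independent uniform number, and make $e$ true when it is below $\theta^{\ell(x)}$. Define $e',f,f'$ analogously. Items 1–3 are immediate. Item 4 follows from $\kappa(1-\theta)=1-\theta^3$. If $N$ is finite, only finitely many thresholds are used, so the model can be taken finite.

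In particular, $STAIR\wedge\Box\neg o$ is satisfiable but has no finite model.

*Storing sequences.* Let $S'$ control $q_1,\dots,q_4$. For each level $i$, define $z_i\in\mathbb R^4$ by

$$z_{i,k}=3\Pr(q_k\mid\ell(y)\ge i)-1.$$

Every sequence in $[0,1]^4$ indexed by the levels can be stored in this way. Indeed, put $\zeta_i=(1+z_{i,k})/3\in[1/3,2/3]$. Let the agent who draws the column level make $q_k$ true with probability $(\zeta_i-\theta\zeta_{i+1})/(1-\theta)\in[0,1]$ at level $i<N$, and with probability $\zeta_N$ at level $N$. Telescoping gives $\Pr(q_k\wedge\ell(y)\ge i)=\theta^i\zeta_i$.

At a row of level $i$ we have $E_Sa=\theta^i$ and

$$3E_S(a\wedge q_k)-E_Sa=\theta^iz_{i,k},\qquad\frac{3E_S(b\wedge q_k)-E_Sb}{\theta}=\theta^iz_{i+1,k},$$

the second equation holding when $i<N$. Multiplying through by $\theta^i$, any Boolean combination of rational linear inequalities in $z_i,z_{i+1}$ becomes a formula that does not depend on $i$. Level 0 is defined by $E_Sa=1$.

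*Computations.* Represent a configuration of a nondeterministic two-counter machine by the first three coordinates of $z$. These are a rational code in $[0,1]$ for the state, and $2^{-c_1},2^{-c_2}$ for the counters. Increment, decrement and zero test become halving, doubling and equality with 1. Add conditions saying that all $z_i$ lie in $[0,1]^4$, that $z_0$ is initial, and that at unmarked rows $z_{i+1}$ is a successor of $z_i$.

It is $\Sigma^1_1$-hard to decide whether such a machine has a computation that visits its initial state infinitely often [AlH94]. To express this, require $\neg o$ everywhere, $z_{i,4}>0$, and $z_{i+1,4}=2z_{i,4}$ whenever the state of $z_i$ is not initial. A positive number cannot double forever within $[0,1]$, so every model yields such a computation. Conversely, given such a computation, set $z_{i,4}=2^{-d}$, where $d\ge0$ is the time until the next visit. Hence satisfiability is $\Sigma^1_1$-hard.

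For finite satisfiability, require instead that $E_Io>0$ and that the state of $z_i$ is halting at marked rows. Every model yields a halting computation, and every halting computation yields a finite model. This proves $\Sigma^0_1$-hardness. Finally, for given finite action sets and a valuation of the atoms of $\varphi$, the existence of suitable weights is a sentence of the decidable theory of real closed fields. So finite satisfiability is recursively enumerable. □
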